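\documentclass[oneside]{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
\Large Capacity of opportunistic scheduling in a time dependent Rayleigh MIMO channel: a uniform Gumbel law without the Gaussian approximation
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}

Consider $K$ independent users sharing a MIMO uplink with i.i.d.\ Rayleigh fading and equal power on the transmit antennas. The SNR of each user follows a stationary Markov chain, whose best state has probability $p$ and exceeds every other state by a factor of at least $\eta>1$. Shmuel, Cohen and Gurewitz derived a Gumbel law for the capacity of the strongest user, assuming that the capacity in each state is Gaussian.

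In this work that assumption is removed. For the exact log-determinant capacity, the normalized maximum is within $O(1/\log K)$ of the Gumbel distribution. The constant depends only on $p$ and $\eta$, so the bound is uniform in the SNR and in the antenna numbers $r$ and $t$, and its order is optimal. The centering constant is a quantile. We compute its excess over the large-system mean from three algebraic equations, with uniform relative error $O(\log\log K/\log K)$.

Finally, at a fixed SNR, we give explicit normalizing constants for fixed arrays and for $\log K=o(rt)$. Within the latter range, for $n\times n$ arrays, the constants of the Gaussian theory are correct if and only if $\log K=o(n^{2/3})$.

\chapter{Introduction}

A base station which serves many fading users gains by scheduling the one whose channel is currently the best. Shmuel, Cohen and Gurewitz \cite{SCG} quantified this gain for MIMO users moving between a Good and a Bad state. They model the capacity in each state as a Gaussian variable. Their main theorem states that, if the Good state has probability $p$, mean $\mu$ and variance $\sigma^2$, then the largest of $K$ capacities is asymptotically Gumbel, with normalizing constants
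\begin{equation}\label{gauss}
a_K^{G}=\frac{\sqrt{2\log K}}{\sigma},\qquad
b_K^{G}=\mu+\sigma\left(\sqrt{2\log K}-\frac{\log\log K+\log(4\pi/p^2)}{2\sqrt{2\log K}}\right).
\end{equation}

The Gaussian model comes from a central limit theorem in the number of antennas, and describes a typical user. The scheduled user, however, lies in a tail of probability about $1/K$. For a fixed array its capacity grows only like $\log\log K$ \cite{SH}, so \eqref{gauss} must eventually fail. This leaves two questions: whether a Gumbel law holds for the true capacity whatever the relation between users, antennas and SNR, and where \eqref{gauss} may be used.

Chapter~\ref{related} reviews earlier work, Chapter~\ref{prelim} collects the tools, and Chapter~\ref{model} describes the model. The results are stated in Chapter~\ref{results}, and the appendices contain the full proofs.

\section{Main Contributions}
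The results concern independent users with i.i.d.\ Rayleigh fading, equal power allocation, and a best state separated in SNR from the other states.
\begin{itemize}
\item Theorem~\ref{main} is a Gumbel law for the exact capacity, with the optimal rate $1/\log K$, uniformly over all antenna numbers and all SNRs. It also gives the expected capacity and estimates the normalizing constants.
\item Theorem~\ref{constants} gives explicit constants at a fixed SNR, for fixed arrays and for $\log K=o(rt)$. It proves \eqref{gauss} for the true channel when $\log K=o((rt)^{1/3})$. For square arrays with $\log K=o(rt)$, this condition is also necessary.
\end{itemize}

\chapter{Related Work}\label{related}

\section{Scheduling Algorithms}
Hochwald, Marzetta and Tarokh \cite{HMT} derived a scheduling gain of order $\sigma\sqrt{2\log K}$ from the Gaussian approximation. The same approximation underlies the analysis of heterogeneous users in \cite{KCG} and of time dependent users in \cite{SCG}, which is the closest work to this one. For the exact capacity and fixed arrays, Sharif and Hassibi \cite{SH} obtained the first order law $\min(r,t)\log\log K$. Distributed threshold scheduling and its factor $e^{-1}$ are due to Qin and Berry \cite{QB}.

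\section{Distribution of the MIMO Capacity}
Kazakopoulos, Mertikopoulos, Moustakas and Caire \cite{KMMC} computed the large deviations of the capacity by the Coulomb fluid method, for proportionally growing arrays. The function $\Lambda_0$ below is that fluid approximation, in a parametrization suited to our estimates. Chen and McKay \cite{CM} expressed the exact moment generating function through Painlev\'e V. Li, McKay and Chen \cite{LMC} used this to derive saddle point approximations and cumulant expansions, including the third cumulant which appears in the proof of Theorem~\ref{constants}. For a rate of convergence of maxima we need, in addition, a bound on the derivative of the hazard rate which holds at every finite size.

\section{Limit Laws for Maxima}
The classical theory is in \cite{LLR}, and mixtures are treated in \cite{Mla}. Hall \cite{Hall} showed that $1/\log K$ is the best rate for Gaussian maxima. With one antenna at either end, the capacity is a function of a Gamma variable. For that case see \cite{BDM} on Gamma triangular arrays and \cite{Oyman} on passing from gains to rates. Cube root conditions like the one in Theorem~\ref{constants} are familiar for maxima of sums of independent variables \cite{ACH}. We know of no earlier Gumbel law for the log-determinant which is uniform in the antenna numbers.

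\chapter{Preliminaries}\label{prelim}

\section{Capacity of MIMO}
Let $H$ be an $r\times t$ matrix with i.i.d.\ $\mathcal{CN}(0,1)$ entries, and let $P>0$ be the SNR. Put
\[
m=\min(r,t),\qquad n=\max(r,t),\qquad \alpha=n-m,\qquad s=t/P .
\]
Let $W$ be whichever of $HH^\dagger$, $H^\dagger H$ is $m\times m$. With equal power allocation, the capacity in nats is
\[
C=\log\det(\mathbf I+W/s)=\sum_{i=1}^m\log(1+\lambda_i/s).
\]
On the cone $\Omega=\{0<\lambda_1<\dots<\lambda_m\}$, the eigenvalues of $W$ have a density proportional to \cite{Tel}
\begin{equation}\label{wishart}
\prod_{i<j}(\lambda_j-\lambda_i)^2\prod_i\lambda_i^{\alpha}e^{-\lambda_i}.
\end{equation}
We write $F$ and $f$ for the distribution function and density of $C$, and
\[
h(x)=-\log\Pr\{C>x\}.
\]
Thus $h'$ is the hazard rate.

By the Bartlett decomposition \cite{Good}, $W=AA^\dagger$ with $A$ lower triangular. Its entries are independent, $A_{ii}^2\sim\mathrm{Gamma}(n-i+1)$, and the entries below the diagonal are $\mathcal{CN}(0,1)$. Hence
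\begin{equation}\label{det}
E(\det W)^\theta=\prod_{j=1}^m\frac{\Gamma(\alpha+j+\theta)}{\Gamma(\alpha+j)} .
\end{equation}
Number the columns of $A$ from right to left. Their squared norms $R_j$ are independent $\mathrm{Gamma}(d_j)$ variables, $d_j=\alpha+2j-1$, and are independent of the directions of the columns. Note that $\sum_j d_j=mn$.

\section{Log-Concave Distributions}
We use three known facts.
\begin{enumerate}
\item[(P1)] (Pr\'ekopa \cite{Pre}.) A law $\nu$ with a log-concave density satisfies $\nu(zA+(1-z)B)\ge\nu(A)^z\nu(B)^{1-z}$ for open sets $A,B$ and $0<z<1$. Its one-dimensional marginals have log-concave densities, distribution functions and survival functions.
\item[(P2)] (Brascamp and Lieb \cite{BL}.) If a density $e^{-V}$ on an open convex set has $\nabla^2V\ge s\mathbf I$, then $\Var\Phi\le s^{-1}E|\nabla\Phi|^2$.
\item[(P3)] (\cite[Proposition 2]{CS}.) If laws with log-concave densities converge weakly to a law with a continuous density, then the densities converge uniformly.
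\end{enumerate}

In the variables $w_i=\log(1+\lambda_i/s)$, the logarithm of the density \eqref{wishart} is, up to a constant,
\[
2\sum_{i<j}\big[w_i+\log(e^{w_j-w_i}-1)\big]+\sum_i\big[\alpha\log(e^{w_i}-1)+w_i-se^{w_i}\big].
\]
Since $\log(e^z-1)$ is concave, its Hessian is at most $-s\mathbf I$. As $C=\sum w_i$, (P1) shows that $f$ and $F$ are log-concave and that $h$ is convex. Let
\[
\Lambda(\theta)=\log Ee^{\theta C},\qquad E_\theta[\,\cdot\,]=E[\,\cdot\;e^{\theta C-\Lambda(\theta)}].
\]
The exponent $\theta C$ is linear in $w$, so (P2) applies under every $E_\theta$.

\section{The Coulomb Fluid Approximation}
For $\theta\ge0$, let $0<\xi\le\zeta$ and $0\le q\le1$ solve
\begin{equation}\label{system}
m=s\xi(1-q+\zeta),\qquad n=s\zeta(1-q+\xi),\qquad \theta=sq(1+\xi+\zeta).
\end{equation}
Lemma~\ref{fluid} shows that there is exactly one solution. Put $\omega=s\xi\zeta$, $Y=s(1+\xi+\zeta)$ and
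\begin{align*}
v(\theta)&=\log(1+\omega/Y)=\log\frac{(1+\xi)(1+\zeta)}{1+\xi+\zeta},\\
x(\theta)&=m\log(1+\zeta)+n\log(1+\xi)-\omega+\theta v(\theta),\\
\Lambda_0(\theta)&=\int_0^\theta x(z)\,dz,\qquad I(x)=\sup_{\theta\ge0}\{\theta x-\Lambda_0(\theta)\}.
\end{align*}
A closed form for $\Lambda_0$ is given in \eqref{Psi}. The numbers $\mu=x(0)$ and $\sigma^2=v(0)$ are the usual large-system mean and variance of $C$. From now on \eqref{gauss} is understood with these values.

\chapter{Model Description}\label{model}

There are $K$ independent users with $t$ antennas each, and a base station with $r$ antennas. The state $J_i(k)$ of user $i$ in slot $k$ is a stationary finite Markov chain, with the same law for all users. State $j$ has SNR $P_j>0$, and the user's capacity is
\[
C_i(k)=\log\det\Big(\mathbf I+\frac{P_{J_i(k)}}{t}H_i(k)H_i(k)^\dagger\Big),
\]
where $H_i(k)$ is distributed as $H$ and is independent of the states.

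One state, called Good, has SNR $P$ and stationary probability $p\in(0,1]$. Every other state has SNR at most $P/\eta$, where $\eta>1$. With two states this is the Gilbert--Elliott channel. The quantities of Chapter~\ref{prelim} refer to the Good state. By stationarity we fix a slot and omit $k$.

\chapter{Capacity under time dependent channel}\label{results}

\section{Capacity - Centralized Scheduling}
A scheduler which selects the strongest user obtains $M_K=\max_iC_i$. Let $G(z)=e^{-e^{-z}}$, let $\gamma$ be Euler's constant, and put $L=\log(pK)$. Define
\[
h(b_K)=L,\quad a_K=h'(b_K),\qquad\qquad I(x_K)=L,\quad x(\theta_K)=x_K .
\]
The first pair belongs to the exact distribution. The second is computed from \eqref{system}.

\begin{theorem}\label{main}
In the model of Chapter~\ref{model} there are constants $c$ and $K_0$, depending only on $p$ and $\eta$, such that for all $K\ge K_0$, all $r,t\ge1$ and all $P>0$,
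\begin{equation}\label{rate}
\sup_z\big|\Pr\{a_K(M_K-b_K)\le z\}-G(z)\big|\le\frac{c}{\log K},
\end{equation}
\begin{equation}\label{mean}
\Big|E[M_K]-b_K-\frac{\gamma}{a_K}\Big|\le\frac{c}{a_K\log K}+(1-p)^Kb_K ,
\end{equation}
and
\begin{equation}\label{locate}
\Big|\frac{a_K}{\theta_K}-1\Big|\le c\sqrt{\frac{\log L}{L}},\qquad
|b_K-x_K|\le\frac{c\log L}{\theta_K}\le\frac{c\log L}{L}\,(x_K-\mu).
\end{equation}
The order in \eqref{rate} is optimal: for $r=t=1$ and fixed $P$, no choice of normalizing constants gives $o(1/\log K)$.
\end{theorem}

The proof has three steps. Appendix~\ref{appA} compares $h$ with $I$, which determines the size of the hazard rate. The main step, in Section~\ref{sec-hazard}, is the inequality
\[
0\le h''\le c\,(h')^2/h
\]
for large $h$, with an absolute constant. This is a quantitative von Mises condition. We prove it by rescaling the columns of the Bartlett factor at different speeds, chosen according to the SNR and to the level in the tail. Section~\ref{sec-conv} then shows that the other states are negligible and deduces the theorem.

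\begin{remark}[The term $(1-p)^K$]
The last term in \eqref{mean} accounts for the slots in which no user is Good. It is kept separate because the antenna numbers are not bounded in terms of $K$.
\end{remark}

\section{Normalizing Constants}
Let $K\to\infty$, with $r$ and $t$ possibly depending on $K$. Call a pair of sequences $(a,b)$, $a>0$, \emph{admissible} if $a(M_K-b)$ converges in distribution to $G$. With $\xi,\zeta$ evaluated at $\theta=0$, put
\[
\varkappa=\frac{2+\xi+\zeta-(\zeta-\xi)^2}{(1+\xi+\zeta)^2}.
\]

\begin{theorem}\label{constants}
Fix $P$, $p$ and $\eta$.
\begin{enumerate}
\item[(i)] If $r$ and $t$ are fixed, then
\[
a=\frac Lm,\qquad b=m\log\frac{L+d\log(L/m)+\log A_0}{ms}
\]
is admissible, where
\[
d=mn-\frac{m^2+1}{2},\qquad A_0=\frac{e^{ms}(2\pi)^{(m-1)/2}}{\sqrt m\,\prod_{j=1}^m\Gamma(\alpha+j)}.
\]
\item[(ii)] If $\log K=o(rt)$, then $a=\theta_K$, $b=x_K-\log(4\pi L)/(2\theta_K)$ is admissible.
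\item[(iii)] If $\log K=o((rt)^{1/3})$, then the Gaussian pair \eqref{gauss} is admissible. Conversely, if $\log K=o(rt)$, $|\varkappa|$ is bounded away from zero and \eqref{gauss} is admissible, then $\log K=o((rt)^{1/3})$.
\end{enumerate}
\end{theorem}

The proof, in Section~\ref{sec-const}, uses a local limit theorem for the tilted capacity. For $r=t=n$ we have $\xi=\zeta$ and $\xi(1+\xi)=P$, so $\varkappa$ is a positive constant. The threshold in (iii) is then $\log K=o(n^{2/3})$, at every fixed SNR.

\section{Capacity - Distributed Scheduling}
In the threshold algorithm of \cite{QB}, which is also used in \cite{SCG}, a user transmits when its capacity exceeds a threshold. A slot carries data when exactly one user transmits. Let $C_{av}$ be the expected rate per slot with the threshold $b_K$.

\begin{corollary}\label{dist}
In the setting of Theorem~\ref{main},
\[
C_{av}=e^{-1}\big(1+O(K^{-\varepsilon})\big)\Big(b_K+\frac{1+O(1/\log K)}{a_K}\Big),
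\]
where $\varepsilon>0$ and the implied constants depend only on $p$ and $\eta$.
\end{corollary}

The proof is at the end of Section~\ref{sec-conv}.

\chapter{Conclusions}

For i.i.d.\ Rayleigh fading with a separated best state, the Gumbel law of \cite{SCG} holds for the exact capacity, at the rate $1/\log K$, uniformly in the antenna numbers and the SNR. Its Gaussian constants have a narrower range, described at a fixed SNR by Theorem~\ref{constants}(iii).

The rate $1/\log K$ is proved for the quantile constants $a_K,b_K$. For the explicit pairs of Theorem~\ref{constants} we prove convergence without a rate. Outside the two regimes of that theorem, \eqref{locate} determines $b_K$ only up to $O(\log\log K/a_K)$.

\appendix

\chapter{Tail of the Capacity Distribution}\label{appA}

In this appendix and in Section~\ref{sec-hazard}, $c$ and all implied constants are absolute. The value of $c$ may change from line to line.

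\section{The fluid equations}

\begin{lemma}\label{fluid}
The system \eqref{system} has a unique solution. It is continuous in $(\theta,s)$, and smooth unless $\alpha=0$ and $\theta=s+2\sqrt{sm}$. Moreover:
\begin{enumerate}
\item[(a)] $\max(\theta,s+\alpha,\sqrt{sm})\le Y\le m+n+s+\theta$, \ $\frac{mn}{m+n+s}\le\omega\le m$, \ and $x(\theta)\ge m\log(1+\zeta)$.
\item[(b)] $x'=v$, and $x(\cdot)$ maps $[0,\infty)$ onto $[\mu,\infty)$. At $x=x(\theta)$,
\[
I'(x)=\theta,\qquad I(x)=\int_0^\theta zv(z)\,dz\le\min\{\theta^2v(\theta),\ \theta(x-\mu)\}.
\]
The function $I$ is both convex and log-concave on $(\mu,\infty)$.
\item[(c)] At the smooth points, $-s\,\partial_s\Lambda_0=s^2q\xi\zeta(1-q+\xi+\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q<1$ the first two equations are equivalent to
\begin{equation}\label{omega}
(m-\omega)(n-\omega)=(1-q)^2s\omega,\quad \xi=\frac{m-\omega}{s(1-q)},\quad\zeta=\frac{n-\omega}{s(1-q)},
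\end{equation}
with $0<\omega<m$. This determines $\omega$ as an increasing function of $q$. Then $Y=s+\sqrt{\alpha^2(1-q)^{-2}+4s\omega}$ also increases, and $\theta=qY$ has $q$-derivative at least $Y$. As $q\uparrow1$, $\theta$ tends to $\infty$ if $\alpha>0$, and to $s+2\sqrt{sm}$ if $\alpha=0$. The value $q=1$ forces $\alpha=0$, $\omega=m$ and $Y=\theta$, and has a solution exactly when $\theta\ge s+2\sqrt{sm}$. This proves the first two sentences.

Adding equations in \eqref{system} gives
\begin{equation}\label{ident}
\begin{gathered}
m+\theta=s(\xi+q)(1+\zeta),\qquad n+\theta=s(\zeta+q)(1+\xi),\\
Y=m+n+\theta+s(1-q)-2\omega .
\end{gathered}
\end{equation}

(a) The bounds on $Y$ follow from $\theta=qY$, $\alpha=s(\zeta-\xi)(1-q)$, $sm\le s^2\xi(1+\zeta)$ and \eqref{ident}. The bounds on $\omega$ follow from \eqref{omega}. Using $\log(1+z)\ge z/(1+z)$,
\[
x(\theta)-m\log(1+\zeta)\ge\frac{n\xi}{1+\xi}+\frac{\theta\omega}{Y+\omega}-\omega
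=\frac{q\omega\xi}{(1+\xi)(1+\zeta)}\ge0 .
\]

(b) By \eqref{ident} and $\theta=qY$, the expression defining $x(\theta)$ has zero partial derivatives in $\xi$ and $\zeta$. Hence $x'=v$. The function $\theta v=\theta\log(1+q\omega/\theta)$ is nondecreasing, because $q\omega$ is nondecreasing and $\theta\log(1+z/\theta)$ increases in both $\theta$ and $z$. So $x(\theta)\to\infty$, and the displayed relations follow by Legendre duality. Finally $I''=1/v$, so $0<II''\le (I')^2$.

(c) Put $(\xi_1,\xi_2,\xi_3)=(\xi,\zeta,-q)$ and $(m_1,m_2,m_3)=(m,n,-\theta)$. With $\{i,j,k\}=\{1,2,3\}$, the system reads $m_k=s\xi_k(1+\xi_i+\xi_j)$. Define
\begin{equation}\label{Psi}
\begin{aligned}
2\Psi={}&\sum_{k=1}^3\Big[(m_i-m_j)^2\log(1+\xi_k)-m_k^2\log(1+\xi_i+\xi_j)+2sm_k\xi_i\xi_j\Big]\\
&-s^2\xi_1\xi_2\xi_3(2+\xi_1+\xi_2+\xi_3),
\end{aligned}
\end{equation}
omitting $\alpha^2\log(1-q)$ when $\alpha=0$. At the solution, $m_i-m_j=s(\xi_i-\xi_j)(1+\xi_k)$. The logarithmic terms, the terms linear in $s$, and the last term therefore contribute to $2\,\partial\Psi/\partial\xi_k$ respectively $-1$, $2$ and $-1$ times $s^2\xi_i\xi_j(2+\xi_i+\xi_j+2\xi_k)$. So $\Psi$ is stationary in every $\xi_k$, and its total derivatives in $\theta$ and $s$ equal the partial ones. These are $\partial_\theta\Psi=x(\theta)$ and $s\partial_s\Psi=s^2\xi_1\xi_2\xi_3(1+\xi_1+\xi_2+\xi_3)$. Since $\Psi=0$ at $\theta=0$, we get $\Lambda_0=\Psi$, and (c) follows.
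\end{proof}

\section{The moment generating function}
For $u>0$ let $T_u=\sum_i\lambda_i/(u+\lambda_i)$. Let $\Phi$ be smooth, with $\Phi$ and $\nabla\Phi$ of polynomial growth. Integrate by parts in \eqref{wishart} along the vector field with components $\lambda_i/(u+\lambda_i)$. There are no boundary terms, and the divergence of the field with respect to the density is
\[
u\Big(\sum_i\frac1{u+\lambda_i}\Big)^2+\alpha\sum_i\frac1{u+\lambda_i}-T_u .
\]
Since $\sum_i u/(u+\lambda_i)=m-T_u$, we obtain
\begin{equation}\label{loop}
E\big[\Phi\{(m-T_u)(n-T_u)-uT_u\}\big]=-uE\sum_i\frac{\lambda_i}{u+\lambda_i}\,\frac{\partial\Phi}{\partial\lambda_i}.
\end{equation}
This is the standard loop equation of random matrix theory, see \cite{Joh}.

\begin{lemma}\label{mgf}
Let $\Delta=\Lambda-\Lambda_0$. For all $\theta>0$,
\[
0\le\Delta(\theta)\le c\log\big(2+I(x(\theta))\big).
\]
If $\theta\le(s+\alpha)/4$, then also $\Delta(\theta)\le c\,m\theta/(s+\alpha)^2$.
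\end{lemma}

\begin{proof}
\emph{Monotonicity in $s$.} Take $\Phi=e^{\theta C}$ and $u=s(1-y)$, $0<y<1$, in \eqref{loop}. We have
\[
\sum_i\frac{\lambda_i}{(u+\lambda_i)(s+\lambda_i)}=\frac{T_u-T_s}{s-u},\qquad -s\partial_s\Lambda=\theta E_\theta T_s .
\]
Put $B=m+n-(1-y)(\theta-sy)/y$. Completing the square gives
\begin{equation}\label{square}
-s\partial_s\Lambda=S(y)+\frac{y}{1-y}E_\theta(T_u-B/2)^2,
\end{equation}
where
\[
4S(y)=2(m+n)(\theta-sy)-\frac{\alpha^2y}{1-y}-\frac{(1-y)(\theta-sy)^2}{y}.
\]
Substitute $\theta-sq=sq(\xi+\zeta)$, $m+n=s(1-q)(\xi+\zeta)+2\omega$ and $\alpha=s(1-q)(\zeta-\xi)$. By Lemma~\ref{fluid}(c) this gives $S(q)=-s\partial_s\Lambda_0$, where we let $y\uparrow1$ if $q=1$. Thus $\Delta$ is nonincreasing in $s$. As $s\to\infty$, $\Lambda\to0$, and $q,\xi,\zeta,\omega\to0$ uniformly for bounded $\theta$, so $\Lambda_0\to0$. Hence $\Delta\ge0$.

\emph{The limit $s\to0$.} Fix $z>0$ and consider \eqref{system} at $\theta=z$. By \eqref{omega} and \eqref{ident}, $\omega\to m$ and $Y\to\alpha+z$. Also $s\xi\le\sqrt{s\omega}\to0$, so $s\zeta\to\alpha+z$ and $\xi\to m/(\alpha+z)$. Therefore
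\[
x(z)+m\log s\to\int_0^m\log(\alpha+z+y)\,dy .
\]
By Lemma~\ref{fluid}(a), the left side is at least $m\log(Y/2)\ge m\log(z/2)$, so Fatou's lemma applies on $(0,\theta)$. Moreover, $\Lambda(\theta)+m\theta\log s$ tends to the logarithm of \eqref{det}. With $\psi=\Gamma'/\Gamma$, monotonicity gives, for every $s$,
\begin{equation}\label{high}
\begin{aligned}
\Delta(\theta)&\le\sum_{j=1}^m\int_0^\theta\Big[\psi(\alpha+j+z)-\int_{j-1}^j\log(\alpha+z+y)\,dy\Big]dz\\
&\le c\sum_{j=1}^m\frac{\theta}{(\alpha+j)(\alpha+j+\theta)} .
\end{aligned}
\end{equation}
Here we used that $\psi(w)$ and $\int_{w-1}^w\log y\,dy$ both equal $\log w-1/(2w)+O(w^{-2})$ for $w\ge1$.

\emph{The case $s\ge2\theta$.} We have
\[
4S'(y)=\frac{\theta^2}{y^2}-\frac{\alpha^2}{(1-y)^2}-2s(m+n+\theta)-s^2(1-2y).
\]
This decreases on $(0,\theta/s]$, and by \eqref{ident} it vanishes at $q\le\theta/s$. So $S\le S(q)$ on that interval. At $y=\theta/s$ we have $B=m+n>2E_\theta T_u$, while $B\to-\infty$ as $y\to0$. Hence $B=2E_\theta T_u$ for some $y\in(0,\theta/s)$. For this $y$,
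\[
\Big|\frac{\partial T_u}{\partial w_i}\Big|=\frac{u(s+\lambda_i)}{(u+\lambda_i)^2}\le\frac su\le2,
\]
so $\Var_\theta T_u\le4m/s$ by (P2). Then \eqref{square} gives $-s\partial_s\Delta\le8m\theta/s^2$. Integrating from $s$ to $\infty$,
\begin{equation}\label{low}
\Delta(\theta)\le4m\theta/s^2\qquad(s\ge2\theta).
\end{equation}

\emph{Conclusion.} The last claim of the lemma follows from \eqref{high} if $\alpha\ge s$, and from \eqref{low} if $\alpha<s$. For the logarithmic bound, \eqref{high} gives $\Delta\le c$ if $\alpha\ge m$, and \eqref{low} gives $\Delta\le2$ if $s\ge\max(m,2\theta)$. In the remaining case $n\le2m$ and $s\le2\max(m,\theta)$. By Lemma~\ref{fluid}(a), $\omega/Y\ge m^2/(30\max(m,\theta)^2)$ on $[0,\theta]$, and so $I(x(\theta))\ge\min(m,\theta)^2/c$. It remains to note that \eqref{high} is at most $c\log(2+\min(m,\theta))$.
\end{proof}

\section{The tail and the hazard rate}

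\begin{lemma}\label{tail}
For all $x$, $h(x)\le2I(x)+2$. There is an absolute $L_0$ such that, if $I=I(x)\ge L_0$, $\theta=I'(x)$ and $|z|\le\sqrt{I\log I}$, then
\[
h(x+z/\theta)=I+z+O(\log I),\qquad h'(x+z/\theta)=\theta\Big(1+O\big(\sqrt{\log I/I}\big)\Big).
\]
\end{lemma}

\begin{proof}
Suppose $h=h(x)\ge1$, and write $h'=h'(x)$. By convexity of $h$, the variable $C$ is stochastically at most $x+(\mathcal E-h)/h'$, with $\mathcal E$ standard exponential. For $y=h'(1-1/h)$ this gives
\[
\Lambda_0(y)\le\Lambda(y)\le yx-(h-1)+\log h .
\]
Hence $h\le I+1+\log h$, and in particular $h\le2I+2$. In the other direction, Chernoff's bound and Lemma~\ref{mgf} give $h\ge I-c\log(2+I)$. So $|h-I|\le c\log(2+I)$ everywhere.

By Lemma~\ref{fluid}(b), $I+z\le I(x+z/\theta)\le Ie^{z/I}\le I+z+z^2/I$ for $|z|<I$. This proves the first estimate, even for $|z|\le2\sqrt{I\log I}$. For the second, bound the derivative of the convex function $z\mapsto h(x+z/\theta)$ by its difference quotients over the two adjacent intervals of length $\sqrt{I\log I}$.
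\end{proof}

\chapter{Convergence to Extreme Value Distribution}

\section{A uniform von Mises condition}\label{sec-hazard}

\begin{lemma}\label{mises}
The function $h$ is $C^2$ on $(0,\infty)$. There are absolute constants $c_0$ and $L_1\geq 1$ such that
\[
0\le h''(x)\le c_0\,\frac{h'(x)^2}{h(x)}\qquad\text{whenever }h(x)\ge L_1 .
\]
\end{lemma}

\begin{proof}
Write $T=T_s$, $U=m-T$ and $R=\tr W=\sum R_j$.

\emph{Step 1: rescaling the columns.} Fix weights $\kappa_1\ge\dots\ge\kappa_m>0$. Consider the flow $R_j\mapsto e^{\kappa_j\tau}R_j$, which keeps the directions of the columns of $A$ fixed. Dots denote derivatives in $\tau$. Let $D=\mathrm{diag}(\kappa_j)$ and $\Pi=A^\dagger A(s\mathbf I+A^\dagger A)^{-1}$, both indexed like the $R_j$. Then $0\le\Pi\le\mathbf I$ and $\tr\Pi=T$. From any starting point,
\[
C(\tau)-C(0)=\log\det\big(\mathbf I+\Pi(e^{\tau D}-\mathbf I)\big).
\]
Expanding in $\tau$,
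\begin{gather*}
\dot C=\tr\Pi D,\qquad\ddot C=\tr\Pi D^2-\tr(\Pi D)^2,\\
\dddot C=\tr\Pi D^3-3\tr\Pi D\Pi D^2+2\tr(\Pi D)^3 .
\end{gather*}
Each trace of degree $k$ in $D$ lies in $[0,\kappa_1^{k-1}\dot C]$. So $|\ddot C|\le\kappa_1\dot C$ and $|\dddot C|\le3\kappa_1^2\dot C$.

In the coordinates $\log R_j$ the orbits of the flow are parallel lines. Condition on the orbit. The position $\tau$ on it has a density $e^{-V}$ with
\[
\dot V=\sum_j\kappa_j(R_j-d_j),\qquad\ddot V=\sum_j\kappa_j^2R_j .
\]
Along the orbit $C$ increases from $0$ to $\infty$, so its conditional density is $e^{-\ell}$, where $\ell=V+\log\dot C$. Differentiating with respect to the value of $C$,
\[
\ell'=\frac{\dot V}{\dot C}+\frac{\ddot C}{\dot C^2},\qquad
\ell''=\frac{\ddot V}{\dot C^2}+\frac{\dddot C-\dot V\ddot C}{\dot C^3}-\frac{2\ddot C^2}{\dot C^4}\le\frac{X}{\dot C^2},
\]
where $X=\ddot V+\kappa_1|\dot V|+3\kappa_1^2$.

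For $x>0$, on $\{C>x\}$ we have $\dot C\ge\kappa_mT\ge\kappa_m(1-e^{-x})$. There $\ell'$ and $\ell''$ are bounded by multiples of $1+R$, which justifies Fubini's theorem. Integrate $(e^{-\ell})'$ and $(e^{-\ell})''$ over $(x,\infty)$ and average over the orbits. This shows that $f$ is $C^1$, with
\[
f(x)=E[\ell';\,C>x],\qquad f'(x)=E[\ell''-(\ell')^2;\,C>x].
\]
Therefore
\begin{equation}\label{key}
h''(x)=E[\ell''\mid C>x]-\Var(\ell'\mid C>x)\le\|X\|_2\,\|1/\dot C\|_4^2,
\end{equation}
where $\|\cdot\|_k$ denotes the $L^k$ norm conditional on $C>x$.

From now on $h(x)\ge L_1$, with $L_1$ large. Put $I=I(x)$ and $\theta=I'(x)$, and evaluate $\xi,\zeta,q,\omega,Y$ at this $\theta$. By Lemma~\ref{tail}, $I\ge\max(2,L_0)$, $h(x)\le3I$ and $h'(x)\ge\theta/2$. So it suffices to prove $h''(x)\le c\theta^2/I$.

\emph{Step 2: the numerator.} If $|c_j|\le\frac12$, then $\Sigma=\sum c_j(R_j-d_j)$ satisfies $Ee^{\pm\Sigma}\le\exp\sum c_j^2d_j$. As $\Pr\{C>x\}\ge e^{-3I}$,
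\[
\Pr\Big\{|\Sigma|>\sum c_j^2d_j+3I+z\ \Big|\ C>x\Big\}\le2e^{-z}.
\]
Taking $c_j=\kappa_j/(2\kappa_1)$ and then $c_j=\kappa_j^2/(2\kappa_1^2)$ yields
\begin{equation}\label{num}
\|X\|_8\le c\Big(\sum_j\kappa_j^2d_j+\kappa_1^2I\Big).
\end{equation}
With equal weights this contains $\|R\|_8\le c(mn+I)$.

\emph{Step 3: a lower bound on $T$.} Put $z_i=\lambda_i/s$. Use $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$, and then Jensen's inequality with the weights $z_i/((1+z_i)T)$:
\[
\frac CT\le1+\log\frac R{sT}=\log\frac{eR}{sC}+\log\frac CT\le\log\frac{eR}{sC}+\frac C{2T}.
\]
So on $\{C>x\}$ we have $1/T\le(2/x)\log(eR/(sx))$. By \eqref{system} and Lemma~\ref{fluid},
\[
\frac ns\le\zeta(1+\zeta),\qquad x\ge\frac{m\zeta}{1+\zeta},\qquad \frac Ix\le\theta\le s(1+\zeta)^2,
\]
and hence
\begin{equation}\label{xlow}
mn+I\le2(1+\zeta)^2sx .
\end{equation}
It follows that $\log(eR/(sx))\le\log(2(1+\zeta)^2)+R/(mn+I)$. By Step 2,
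\begin{equation}\label{Tlow}
\|1/T\|_8\le c\,\frac{\log(2+\zeta)}{x}.
\end{equation}

\emph{Step 4: the case $\zeta\le1$.} Take $\kappa_j=1$, so that $\dot C=T$. Then \eqref{key}--\eqref{Tlow} give
\[
h''(x)\le c\,\frac{mn+I}{x^2}\le\frac{cs^2}{mn+I}.
\]
If $q\ge\frac12$, then $s\le2\theta$ and we are done. If $q<\frac12$, then \eqref{omega} gives $\omega\le4mn/s$. Hence $I\le\theta^2\omega/Y\le4\theta^2mn/s^2$, and again $h''(x)\le c\theta^2/I$.

\emph{Step 5: the case $\zeta>1$.} Now \eqref{Tlow} and $x\ge m\log(1+\zeta)$ give $\|m/T\|_8\le c$. Put
\[
N=\max(1,Y),\qquad\kappa_j=\frac1{N+j},\qquad\beta=\log\Big(1+\frac mN\Big).
\]
By Lemma~\ref{fluid}, $I\le\theta^2\log(1+m/Y)$. If $Y\ge1$, the right side equals $\theta^2\beta$. If $Y<1$, then $\theta\le Y<1$, and it is at most $\theta^2\beta+\theta^2\log(1/\theta)\le\theta^2\beta+1$. Since $I\ge2$, in both cases
\begin{equation}\label{Ibeta}
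I\le2\theta^2\beta .
\end{equation}
As $\alpha\le N$, we have $\sum\kappa_j^2d_j\le2\sum\kappa_j\le2\beta$. As $\theta\le N$, we have $\kappa_1^2I\le2\beta$. So $\|X\|_2\le c\beta$.

The numbers $\Pi_{jj}$ lie in $[0,1]$ and sum to $T$. The sum $\dot C=\sum\kappa_j\Pi_{jj}$ is smallest when this mass sits on the largest indices. Thus
\[
\dot C\ge\int_{m-T}^m\frac{dz}{N+1+z}=\log\Big(1+\frac m{NZ}\Big)\ge\frac\beta Z,
\qquad Z=\frac mT\cdot\frac{N+1+U}{N}\ge1,
\]
where the last inequality for $\dot C$ uses concavity of the logarithm.

It remains to bound $U$. Apply \eqref{loop} with $u=s$ and $\Phi=\phi(C)U^6$, where $\phi\ge0$ is a smooth nondecreasing approximation of the indicator of $(x,\infty)$. The term with $\phi'$ on the right side is nonpositive, so
\[
E\big[\phi\,U^6\{U(U+\alpha)-sT\}\big]\le6E\Big[\phi\,U^5\sum_i\frac{s^2\lambda_i}{(s+\lambda_i)^3}\Big]\le6E[\phi\,U^6].
\]
Passing to the indicator, $\|U\|_8^8\le(sm+6)\|U\|_6^6$. Hence $\|U\|_8\le\sqrt{sm+6}\le3N$ by Lemma~\ref{fluid}(a), and $\|Z\|_4\le c$ by H\"older's inequality. Finally, \eqref{key} and \eqref{Ibeta} give $h''(x)\le c/\beta\le c\theta^2/I$.
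\end{proof}

\section{Convergence proof}\label{sec-conv}

In this section constants may depend on $p$ and $\eta$, and $K$ is large.

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The other states.} Let $\nu$ be the law \eqref{wishart}, which is log-concave on $\Omega$, and let $\mathcal A=\{\lambda\in\Omega:C>x\}$. At SNR $P/\eta$ the capacity exceeds $x$ exactly on $\eta\mathcal A$. Since $C$ is increasing in each eigenvalue,
\[
\eta^{-1}(\eta\mathcal A)+(1-\eta^{-1})\Omega\subset\mathcal A .
\]
By (P1), $\nu(\eta\mathcal A)\le\nu(\mathcal A)^\eta$. (Inequalities of this type are familiar in reliability theory \cite{BS}.) So in any state other than Good, the capacity exceeds $x$ with probability at most $e^{-\eta h(x)}$.

Let $Q=h^{-1}$ on $(0,\infty)$, $\pi(z)=\Pr\{C_i>Q(L+z)\}$ and $Z_K=h(M_K)-L$. For $z\ge-L/2$ we get
\begin{equation}\label{pi}
e^{-z}\le K\pi(z)\le e^{-z}\big(1+p^{-1}e^{-(\eta-1)L/2}\big),
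\end{equation}
and $\pi(z)\le e^{-L/2}$. Since $\Pr\{Z_K\le z\}=(1-\pi(z))^K$, there are $\varepsilon>0$ and $\delta=O(K^{-\varepsilon})$ such that
\begin{equation}\label{sandwich}
G(z-\delta)\le\Pr\{Z_K\le z\}\le G(z)\qquad(z\ge-L/2).
\end{equation}

\emph{Linearization.} We have $a_K(M_K-b_K)=\varphi(Z_K)$, where
\[
\varphi(z)=\frac{Q(L+z)-Q(L)}{Q'(L)}.
\]
Lemma~\ref{mises} says that $-c_0/w\le(\log Q')'(w)\le0$ for $w\ge L_1$. So $Q'(w)/Q'(L)$ lies between $1$ and $(L/w)^{c_0}$, and
\begin{equation}\label{phi}
|\varphi'(z)-1|\le\frac{c|z|}L,\qquad|\varphi(z)-z|\le\frac{cz^2}L\qquad(z\ge-L/2).
\end{equation}
For $|z|\le\sqrt L$ this gives $|G(\varphi(z))-G(z)|\le c/L$, because $z^2\sup_{|y-z|\le c}G'(y)$ is bounded. With \eqref{sandwich}, the two distribution functions in \eqref{rate} differ by $O(1/L)$ on $[\varphi(-\sqrt L),\varphi(\sqrt L)]$. At the endpoints both are within $O(1/L)$ of $0$ and $1$ respectively. Monotonicity gives \eqref{rate}.

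\emph{The expectation.} Let $b'=Q(L/2)$ and $\hat Z=\max(Z_K,-L/2)$. By \eqref{sandwich}, $E\hat Z=\gamma+O(1/L)$ and $E\hat Z^2=O(1)$. So by \eqref{phi},
\[
E\max(M_K,b')=b_K+\frac{E\varphi(\hat Z)}{a_K}=b_K+\frac{\gamma+O(1/L)}{a_K}.
\]
The left side exceeds $EM_K$ by $\int_0^{b'}\Pr\{M_K\le y\}\,dy$. Separating the event that no user is Good, for $y\le b'$,
\[
\Pr\{M_K\le y\}\le(1-p)^K+KF(y)(1-pe^{-L/2})^{K-1}\le(1-p)^K+Ke^{-\sqrt{pK}/2}F(y).
\]
Put $y_0=Q(L_1)$. Log-concavity of $F$ gives $\int_0^{y_0}F\le1/f(y_0)=e^{L_1}Q'(L_1)$, and concavity of $Q$ gives $b'-y_0\le LQ'(L_1)$. Also $Q'(L_1)\le L^{c_0}/a_K$. Thus $\int_0^{b'}F\le cL^{c_0+1}/a_K$, and \eqref{mean} follows.

\emph{The constants.} Apply Lemma~\ref{tail} at $x_K$, where $I=L$ and $I'=\theta_K$. Its first estimate places $b_K$ within $c\log L/\theta_K$ of $x_K$, and its second then gives $a_K$. By Lemma~\ref{fluid}(b), $L\le\theta_K(x_K-\mu)$. This proves \eqref{locate}.

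\emph{Optimality.} For $r=t=1$ we have $h(x)=s(e^x-1)$, so $\varphi(z)=(L+s)\log(1+z/(L+s))$. Suppose some normalization has error $\epsilon=o(1)$. By \eqref{sandwich}, an affine function of $\varphi(z)$ equals $z+O(\epsilon+\delta)$ at $z=-1,0,1$. Hence
\[
\frac{\varphi(1)-2\varphi(0)+\varphi(-1)}{\varphi(1)-\varphi(-1)}=O(\epsilon+\delta).
\]
The left side is asymptotic to $-1/(2L)$. Therefore $\epsilon\ge1/(cL)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dist}]
By independence of the users,
\begin{align*}
C_{av}&=K(1-\pi(0))^{K-1}E[C_i;\,C_i>b_K]\\
&=(1-\pi(0))^{K-1}\Big(K\pi(0)\,b_K+\frac1{a_K}\int_0^\infty K\pi(z)\varphi'(z)\,dz\Big).
\end{align*}
Now insert \eqref{pi} and \eqref{phi}.
\end{proof}

\section{Normalizing constants}\label{sec-const}

Suppose that, along a sequence of channels, numbers $\theta,v>0$ and $x$ satisfy $\theta^2v\to\infty$ and
\begin{equation}\label{tilt}
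\Lambda(\theta+z/\sqrt v)-\Lambda(\theta)-zx/\sqrt v\to z^2/2\qquad\text{for every real }z .
\end{equation}
Under $E_\theta$, the variable $(C-x)/\sqrt v$ then tends to a standard normal. Its density $g$ is log-concave, so $g$ converges uniformly by (P3). Hence, for $z=o(\theta\sqrt v)$,
\begin{equation}\label{sharp}
\Pr\Big\{C>x+\frac z\theta\Big\}=\frac{e^{\Lambda(\theta)-\theta x}}{\theta\sqrt v}\int_z^\infty e^{-y}g\Big(\frac y{\theta\sqrt v}\Big)dy\sim\frac{e^{\Lambda(\theta)-\theta x-z}}{\theta\sqrt{2\pi v}} .
\end{equation}
Note also that, by \eqref{sandwich}, a pair $(a,b)$ is admissible if $h(b+z/a)-L\to z$ for every real $z$.

\begin{proof}[Proof of Theorem~\ref{constants}]
Constants may now depend on $P$ as well.

(i) Shifting every eigenvalue by $s$ in \eqref{wishart} and using \eqref{det},
\[
e^{\Lambda(\theta)}=e^{ms}s^{-m\theta}\prod_{j=1}^m\frac{\Gamma(\alpha+j+\theta)}{\Gamma(\alpha+j)}\;E'\Big[\prod_i(1-s/\lambda_i)^\alpha;\ \lambda_1>s\Big].
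\]
Here $E'$ refers to \eqref{wishart} with $\alpha+\theta$ in place of $\alpha$. Integration by parts along $(1,\dots,1)$ gives $E'\sum1/\lambda_i=m/(\alpha+\theta)$. So the last factor tends to $1$ as $\theta\to\infty$, and Stirling's formula gives
\[
e^{\Lambda(\theta)}\sim A_0\sqrt{2\pi m}\;\theta^{\,d+1/2}\Big(\frac\theta{es}\Big)^{m\theta}.
\]
Thus \eqref{tilt} holds with $x=m\log(\theta/s)$ and $v=m/\theta$, and \eqref{sharp} becomes
\[
\Pr\{C>x+z/\theta\}\sim A_0\theta^de^{-m\theta-z}.
\]
For $\theta=(L+d\log(L/m)+\log A_0)/m$, the right side is asymptotic to $e^{-L-z}$. Since $\theta\sim L/m$, (i) follows.

(ii) As $P$ is fixed, $s+\alpha\asymp n$. Let $\theta\le(s+\alpha)/2$, so that $q\le\frac12$, and put $s'=(1-q)^2s$. By \eqref{omega},
\begin{equation}\label{smooth}
\frac\omega m=\frac{2n}{m+n+s'+\sqrt{(\alpha+s')^2+4ms'}},\qquad Y=s+\frac{m+n-2\omega}{1-q}.
\end{equation}
Hence $\omega/m$, $Y/n$ and $(n/m)v$ are smooth positive functions of $(q,m/n,s/n)$ on the closure of the relevant parameter range. This closure is compact and may include $m/n=0$. Since $d\theta/dq\ge Y\asymp n$, we get
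\[
v(\theta)\asymp m/n,\qquad v'(\theta)=O(m/n^2),\qquad v''(\theta)=O(m/n^3).
\]
In particular $I(x(\theta))\asymp m\theta^2/n$ in this range. So $L=o(mn)$ implies
\[
\theta_K\asymp\sqrt{Ln/m}=o(n),\qquad\theta_K^2\sigma^2\sim2L .
\]
On $[0,2\theta_K]$ we have $v\sim\sigma^2$ uniformly, and $\Delta\to0$ uniformly by Lemma~\ref{mgf}. Thus \eqref{tilt} holds for $(\theta_K,\sigma^2,x_K)$, and
\[
\Pr\{C>x_K+z/\theta_K\}\sim\frac{e^{-L-z}}{\sqrt{4\pi L}}\qquad(z=o(\sqrt L)).
\]
Replacing $z$ by $z-\frac12\log(4\pi L)$ proves (ii).

(iii) In both directions $L=o(mn)$. Write $\theta=\theta_K$, and let $b$ be as in (ii). Taylor's formula gives
\begin{align*}
L&=\tfrac12\sigma^2\theta^2+\tfrac13v'(0)\theta^3+O(m\theta^4/n^3),\\
x_K-\mu&=\sigma^2\theta+\tfrac12v'(0)\theta^2+O(m\theta^3/n^3).
\end{align*}
Therefore
\[
x_K-\mu-\sigma\sqrt{2L}=\tfrac16v'(0)\theta^2+O(m\theta^3/n^3),\qquad \frac{a_K^G}{\theta}=1+O\Big(\frac\theta n+\frac1L\Big).
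\]
Expanding $\sqrt{2L}$ around $\sqrt{2\log K}$ shows that
\[
b_K^G=\mu+\sigma\sqrt{2L}-\frac{\log(4\pi L)}{2a_K^G}+o(1/\theta).
\]
Since $\theta\log L/n=o(L\theta/n)=o(m\theta^3/n^2)$, we conclude that
\begin{equation}\label{shift}
\theta\,(b-b_K^G)=\frac{\theta^3}6\Big(v'(0)+o\big(m/n^2\big)\Big)+o(1),\qquad\frac{m\theta^3}{n^2}\asymp\frac{L^{3/2}}{\sqrt{mn}} .
\end{equation}
The pair $(\theta,b)$ is admissible and $a_K^G\sim\theta$. By convergence of types \cite[Theorem 1.2.3]{LLR}, the pair \eqref{gauss} is admissible exactly when $\theta(b-b_K^G)\to0$. This holds if $L^3=o(mn)$.

For the converse we compute $v'(0)$. Differentiating \eqref{omega} and \eqref{smooth} at $q=0$,
\[
\frac{d\omega}{dq}=\frac{2s\omega}Y,\qquad\frac{dY}{dq}=Y-s-\frac{4s\omega}Y,\qquad\frac{d\theta}{dq}=Y .
\]
Hence
\[
v'(0)=\frac{\omega}{Y+\omega}\cdot\frac{3sY+4s\omega-Y^2}{Y^3}=\frac{\omega\,\varkappa}{Y(Y+\omega)} .
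\]
If $|\varkappa|$ is bounded away from zero, then $|v'(0)|\asymp m/n^2$. By \eqref{shift}, admissibility then forces $L^3=o(mn)$. Since $mn=rt$, the proof is complete.
\end{proof}

\end{document}
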